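# A short proof of almost complete consistency for kernel conditional quantiles of non-stationary spatial processes

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la convergence presque complète des quantiles conditionnels à noyau pour des processus spatiaux non stationnaires*

**Abstract.** We give a short, self-contained proof of the almost complete consistency theorem of Kanga, Hili and Dabo-Niang for a kernel conditional quantile estimator. The field is polynomially α-mixing and locally identically distributed, and either of their bandwidth conditions is allowed. We read their requirement of enough neighboring sites as saying that a positive proportion of the spatial window is observed. The proof uses no coupling, no variance estimate for sums and no Bernstein inequality.

**Résumé.** Nous donnons une preuve courte et autonome du théorème de convergence presque complète de Kanga, Hili et Dabo-Niang, sous leurs conditions de mélange, de régularité et de fenêtres, lorsqu'une proportion positive des sites voisins est observée. Elle n'utilise ni couplage, ni calcul de variance de sommes, ni inégalité de Bernstein.

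**Mathematical subject classification.** 62G20, 62M30, 60E15.

## 1. Introduction

Conditional quantiles are natural tools for predicting a spatial process whose values may be heavy-tailed or contaminated. Their kernel estimators are easy to define. Proving strong consistency takes more work, because the observations are dependent and only a vanishing fraction of them receive a nonzero weight.

For stationary fields, Biau and Cadre [4] studied kernel prediction. Hallin et al. [8], Dabo-Niang and Thiam [7] and Ould Abdi et al. [16] treated conditional quantiles. Dabo-Niang et al. [6] used a second kernel, acting on the locations, in mean regression.

Kanga et al. [13] carried this device over to quantiles of locally identically distributed fields; see also [14]. Their main result, [13, Theorem 2], is the almost complete convergence of the estimator. Its proof is sketched by reference to [16], and rests on a lemma, stated without proof, about the estimated distribution function.

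The customary route to such a lemma goes back to Tran [17] and Carbon et al. [5], and it is our point of comparison. One treats the numerator and the denominator separately, cuts each sum into blocks, and couples the block sums with independent variables. One then bounds their variances by separating near and distant pairs of sites, and applies Bernstein's inequality. Finally, one inverts the distribution function.

This note replaces those steps by a computation at a single site and two applications of Markov's inequality. By monotonicity, the estimator can miss its target only if one of two sums is nonnegative. Each term of these sums has an exponential moment smaller than one. Conditioning on distant sites changes that moment only slightly in $L^1$, and this suffices to conclude (Lemma 5).

The ingredients have precedents.

- The reduction to the sign of a monotone estimating function is classical; see Huber [10].
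- Splitting a sum into separated classes and recombining them by convexity is due to Hoeffding [9], and was developed by Janson [12].
- Agarwal and Duchi [2] use martingales along residue classes for mixing sequences, with a remainder controlled by the mixing coefficients.
- Our bound (9) is a form of the covariance inequality of Ibragimov [11].

The results closest to Lemma 5 that we know are those of Abélès et al. [1, Proposition 1] and Lampert et al. [15, Theorem 2]. The first assumes an almost sure bound on conditional means. The second allows α-dependence and uses coupling. Both measure the summands by their range, so here their exponents would involve $mb^{2d}$, where $m$ is the number of sites used and $b$ is the bandwidth in $\mathbb R^d$. Under the hypotheses of [13] this quantity may tend to zero. By applying the mixing condition to the exponential of each summand, we obtain the required order $mb^d$.

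Section 2 describes the estimator and states the theorem. It also shows by an example that the companion $L^q$ statement of [13] needs further assumptions. Section 3 contains the proofs.

## 2. The kernel quantile estimator

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$, $\mathbf i\in\mathbb Z^N$, be a random field observed on a set $\mathcal O_n\subset\mathcal S_n=\{1,\dots,n\}^N$, and put $\widehat{\mathbf n}=n^N$. At the prediction site $\mathbf i_0\notin\mathcal O_n$, the field has the law of a pair $(X,Y)$. We denote the densities of $(X,Y)$, $X$, $Z_{\mathbf i}$ and $X_{\mathbf i}$ by $f_{XY}$, $f_X$, $f_{X_{\mathbf i}Y_{\mathbf i}}$ and $f_{\mathbf i}$.

Fix $x\in\mathbb R^d$ and $\alpha\in(0,1)$. The conditional distribution function $F^x$ of $Y$ given $X=x$ has density $f^x=f_{XY}(x,\cdot)/f_X(x)$. As in [13], $F^x$ is assumed strictly increasing, and $t_\alpha(x)$ is the point where it equals $\alpha$.

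Take positive bandwidths $b=b_n$, $\rho=\rho_n$, $h=h_n$ tending to zero, kernels $K_1$ on $\mathbb R^d$ and $K_2$ on $\mathbb R$, and a continuous distribution function $K_3$. Set

$$
w_{\mathbf i}=K_1\Big(\frac{x-X_{\mathbf i}}{b}\Big)K_2\Big(\frac{\|\mathbf i-\mathbf i_0\|}{n\rho}\Big),\qquad
H_{\mathbf i}(y)=K_3\Big(\frac{y-Y_{\mathbf i}}{h}\Big),
$$

$$
\widehat F^x(y)=\frac{\sum_{\mathbf i\in\mathcal O_n}w_{\mathbf i}H_{\mathbf i}(y)}{\sum_{\mathbf i\in\mathcal O_n}w_{\mathbf i}}.\tag{1}
$$

The estimator $\widehat t_\alpha(x)$ is any measurable solution of $\widehat F^x(y)=\alpha$. If all the weights vanish, we put $\widehat t_\alpha(x)=+\infty$, so that this case counts as an error. The observed part of the spatial window and its size are

$$
V=V_n=\{\mathbf i\in\mathcal O_n:\|\mathbf i-\mathbf i_0\|\le n\rho\},\qquad m=\operatorname{Card}V\le\widehat{\mathbf n}.
$$

### 2.1. Assumptions

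The letters $c$ and $C$ stand for positive constants, independent of $n$ and $\mathbf i$, which need not be the same at each occurrence.

For finite sets of sites $E,E'$ and events $A\in\sigma(Z_{\mathbf i}:\mathbf i\in E)$, $B\in\sigma(Z_{\mathbf i}:\mathbf i\in E')$, we assume

$$
|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\psi(\operatorname{Card}E,\operatorname{Card}E')\,\varphi(\operatorname{dist}(E,E')).\tag{2}
$$

Here $\psi$ is nondecreasing in each variable, $\varphi$ is nonincreasing, and

$$
\varphi(s)\le Cs^{-\mu},\qquad\mu>4N.\tag{3}
$$

The labels below, other than (H₀), are those of [13]. We write $\ell_n$ for any positive sequence of the form $\widehat{\mathbf n}^{o(1)}$, which covers the logarithmic factors used there.

**(H₀)** $m\ge c\,\widehat{\mathbf n}\rho^N$ for large $n$.

**(H₁)** $f_{XY}$ and $f_X$ are continuous, and $f_X>0$.

**(H₄a)** For each $y\in\mathbb R$, as $n\to\infty$,

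$$
\max_{\mathbf i\in V}\sup_{z\in\mathbb R^d}\Big(|f_{\mathbf i}(z)-f_X(z)|+|f_{X_{\mathbf i}Y_{\mathbf i}}(z,y)-f_{XY}(z,y)|\Big)\longrightarrow0.
$$

**(H₅)** $c\mathbf 1_{\{\|z\|\le1\}}\le K_1(z)\le C\mathbf 1_{\{\|z\|\le1\}}$ and $c\mathbf 1_{[0,1]}\le K_2\le C\mathbf 1_{[0,1]}$.

**(H₇)** $\psi(j,k)\le C\min(j,k)$ and, for some $q\ge2$ with $\mu>N(q+2)$,

$$
\widehat{\mathbf n}\,(b^d\rho^Nh)^{\mu_1}\ell_n\to\infty,\qquad\mu_1=\frac{\mu}{\mu-N(q+2)}.
$$

**(H₈)** $\psi(j,k)\le C(j+k+1)^\nu$ with $\nu>1$ and, for some $q\ge2$ with $\mu>N(q+1+2\nu)$,

$$
\widehat{\mathbf n}\,(b^d\rho^Nh)^{\mu_1'}\ell_n\to\infty,\qquad\mu_1'=\frac{d(N+\mu)}{\mu-N(q+1+2\nu)}.
$$

**Remark 1.** Two points in the setting of [13] have been made precise.

(a) That paper assumes in words that enough sites near $\mathbf i_0$ are observed, and (H₀) is our formulation of this. Some such condition is necessary, since otherwise $V$ could be empty. Condition (H₀) is automatic when $\mathbf i_0\in\mathcal S_n$ and $\mathcal O_n=\mathcal S_n\setminus\{\mathbf i_0\}$, because $\rho\to0$ and either bandwidth condition gives $n\rho\to\infty$.

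(b) The shrinking neighborhood of $\mathbf i_0$ in (H₄)(a) of [13] is understood in the normalized locations $\mathbf i/n$, as in [3, (H8)]. In lattice distance it would eventually contain no observed site. We allow $\mathbf i_0$ and the law of the field to depend on $n$, provided that the law of $(X,Y)$ and the constants do not.

### 2.2. Main results

**Theorem 2.** *Assume (2), (3), (H₀), (H₁), (H₄a), (H₅), and either (H₇) or (H₈). Then, for every $\varepsilon>0$,*

$$
\mathbb P\big(|\widehat t_\alpha(x)-t_\alpha(x)|\ge\varepsilon\big)=O(\widehat{\mathbf n}^{-q-1}).\tag{4}
$$

*In particular these probabilities are summable, that is, $\widehat t_\alpha(x)\to t_\alpha(x)$ almost completely.*

With the conventions of Remark 1, this contains [13, Theorem 2]. Four hypotheses of that theorem are not needed: the differentiability condition (H₂), the Hölder condition (H₃), the bound (H₄)(b) on pair densities, and the part of (H₆) that goes beyond continuity of $K_3$.

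The second result of that paper, [13, Theorem 3], states a rate in $L^q$. It cannot hold under the hypotheses given there, which place no moment condition on $Y$. The following field satisfies all their distributional and mixing requirements.

**Proposition 3.** *Let the $Z_{\mathbf i}$ be independent copies of $(X,Y)$, where $X$ is standard Gaussian and $Y$ is standard Cauchy and independent of $X$. Assume (H₅), that $V\ne\emptyset$, and that $K_3(s)=\alpha$ has a unique solution. Then $\mathbb E|\widehat t_\alpha(x)-t_\alpha(x)|^r=\infty$ for every $r\ge1$, however the estimator is defined when all weights vanish.*

## Conclusion

Under the assumptions above, almost complete consistency follows from one exponential moment at each site and from the mixing coefficient between a single site and a distant set. Joint densities of pairs of observations play no role. The argument is the same under (H₇) and (H₈), and it also gives the polynomial bound (4).

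## 3. Proofs

Multiplying $K_1$ and $K_2$ by constants does not change (1), so we assume $0\le w_{\mathbf i}\le1$. The weights vanish outside $V$, and all sums below run over $V$. The proof of the theorem uses Lemmas 4 and 5, which are proved immediately after it.

**Proof of Theorem 2.** Write $t=t_\alpha(x)$ and choose $\delta\in(0,1)$ such that

$$
F^x(t-\varepsilon)+2\delta<\alpha<F^x(t+\varepsilon)-2\delta.
$$

Define

$$
\eta_{\mathbf i}^{(1)}=\delta w_{\mathbf i}\big(H_{\mathbf i}(t-\varepsilon)-\alpha\big),\qquad
\eta_{\mathbf i}^{(2)}=\delta w_{\mathbf i}\big(\alpha-H_{\mathbf i}(t+\varepsilon)\big).
$$

If both families have a negative sum, then some weight is nonzero and $\widehat F^x(t-\varepsilon)<\alpha<\widehat F^x(t+\varepsilon)$. Since $\widehat F^x$ is nondecreasing, this forces $|\widehat t_\alpha(x)-t|<\varepsilon$. It therefore suffices to bound $\mathbb P(\sum\eta_{\mathbf i}\ge0)$, where $(\eta_{\mathbf i})$ is either family.

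We have $\eta_{\mathbf i}^2\le\delta^2w_{\mathbf i}\le1$. For large $n$ and all $\mathbf i\in V$, Lemma 4 gives $\mathbb E\eta_{\mathbf i}\le-2\delta^2\mathbb Ew_{\mathbf i}$ and $\mathbb Ew_{\mathbf i}\ge cb^d$. As $e^u\le1+u+u^2$ for $|u|\le1$,

$$
\mathbb Ee^{\eta_{\mathbf i}}\le1-\delta^2\,\mathbb Ew_{\mathbf i}\le1-cb^d.
$$

Put $\nu=0$ under (H₇), so that $\psi(m,1)\le C\widehat{\mathbf n}^\nu$ in both cases. Lemma 5 and (3) now give, for every integer $L\ge1$,

$$
\mathbb P\Big(\sum\eta_{\mathbf i}\ge0\Big)\le\exp\big(-c\,mb^d/L^N\big)+Cb^{-d}\,\widehat{\mathbf n}^{\nu}L^{-\mu}.\tag{5}
$$

It remains to choose $L$. Let $\kappa=\mu_1$ under (H₇) and $\kappa=\mu_1'$ under (H₈). Since $h\to0$, the bandwidth condition and (H₀) imply $mb^d\ge\widehat{\mathbf n}^{1-1/\kappa-o(1)}$. Moreover,

$$
1-\frac1{\mu_1}=\frac{N(q+2)}{\mu},\qquad1-\frac1{\mu_1'}\ge\frac{N(q+2+2\nu)}{N+\mu}.
$$

In each case $1-1/\kappa$ is strictly larger than $\tau=N(q+2+\nu)/(N+\mu)$. Hence, for some $\gamma>0$ and all large $n$,

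$$
mb^d\ge\widehat{\mathbf n}^{\tau+\gamma},\qquad\text{and so}\qquad b^{-d}\le\widehat{\mathbf n}^{1-\tau}.\tag{6}
$$

With $L=\lceil\widehat{\mathbf n}^{\tau/N}\rceil$, the right side of (5) is at most

$$
\exp(-c\,\widehat{\mathbf n}^{\gamma})+C\,\widehat{\mathbf n}^{1+\nu-\tau(1+\mu/N)}
=\exp(-c\,\widehat{\mathbf n}^{\gamma})+C\,\widehat{\mathbf n}^{-q-1}.
$$

This proves (4). □

**Lemma 4.** *Assume (H₁), (H₄a) and (H₅), and fix $y\in\mathbb R$. Then, uniformly in $\mathbf i\in V$,*

$$
\mathbb Ew_{\mathbf i}\ge cb^d\ \text{ for large }n,\qquad\frac{\mathbb E[w_{\mathbf i}H_{\mathbf i}(y)]}{\mathbb Ew_{\mathbf i}}\longrightarrow F^x(y).\tag{7}
$$

**Proof.** It suffices to argue along an arbitrary sequence $\mathbf i=\mathbf i(n)\in V_n$. Put

$$
g_n(v)=\int K_1(z)f_{X_{\mathbf i}Y_{\mathbf i}}(x-bz,v)\,dz,\qquad
I_n=\int g_n(v)\,dv=\int K_1(z)f_{\mathbf i}(x-bz)\,dz.
$$

The kernel $K_1$ is bounded and compactly supported. Thus (H₁) and (H₄a) give $g_n(v)\to f_{XY}(x,v)\int K_1$ for each $v$, and $I_n\to f_X(x)\int K_1>0$. By (H₅), $\mathbb Ew_{\mathbf i}\ge cb^dI_n$, which proves the first claim.

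The probability densities $p_n=g_n/I_n$ converge pointwise to $f^x$. By dominated convergence, $\int|p_n-f^x|=2\int(f^x-p_n)^+\to0$ (this is Scheffé's lemma). The factor $K_2$ cancels in the ratio in (7), which therefore equals

$$
\int K_3\Big(\frac{y-v}{h}\Big)p_n(v)\,dv=\int K_3\Big(\frac{y-v}{h}\Big)f^x(v)\,dv+o(1).
$$

This tends to $F^x(y)$, because $0\le K_3\le1$ and $K_3((y-v)/h)\to\mathbf 1_{\{v<y\}}$ for $v\ne y$. □

**Lemma 5.** *Assume (2). Let $V$ be a set of $m\ge1$ sites and let $a>0$. For $\mathbf i\in V$, let $\eta_{\mathbf i}$ be a measurable function of $Z_{\mathbf i}$ with $|\eta_{\mathbf i}|\le1$ and $\mathbb Ee^{\eta_{\mathbf i}}\le1-a$. Then, for every integer $L\ge1$,*

$$
\mathbb P\Big(\sum\eta_{\mathbf i}\ge0\Big)\le\exp\Big(-\frac{ma}{2L^N}\Big)+\frac{2e}{a}\,\psi(m,1)\,\varphi(L).\tag{8}
$$

**Proof.** Split $V$ into its $L^N$ residue classes modulo $L$, some possibly empty, and order each class arbitrarily. Let $\mathcal F_{\mathbf i}$ be generated by the $Z_{\mathbf j}$ for which $\mathbf j$ precedes $\mathbf i$ in its class. There are at most $m$ such sites, all at distance at least $L$ from $\mathbf i$. Put

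$$
\Delta_{\mathbf i}=\mathbb E(e^{\eta_{\mathbf i}}\mid\mathcal F_{\mathbf i})-\mathbb Ee^{\eta_{\mathbf i}},\qquad D_{\mathbf i}=\eta_{\mathbf i}+a-\Delta_{\mathbf i}.
$$

The event $A=\{\Delta_{\mathbf i}>0\}$ belongs to $\mathcal F_{\mathbf i}$, so (2) gives

$$
\mathbb E\Delta_{\mathbf i}^+=\int_0^e\Big[\mathbb P\big(A\cap\{e^{\eta_{\mathbf i}}>s\}\big)-\mathbb P(A)\,\mathbb P(e^{\eta_{\mathbf i}}>s)\Big]ds\le e\,\psi(m,1)\,\varphi(L).\tag{9}
$$

Next, since $1+u\le e^u$,

$$
\mathbb E(e^{D_{\mathbf i}}\mid\mathcal F_{\mathbf i})\le(1-a+\Delta_{\mathbf i})\,e^{a-\Delta_{\mathbf i}}\le1.
$$

If $\mathbf j$ precedes $\mathbf i$ in its class, then $D_{\mathbf j}$ is $\mathcal F_{\mathbf i}$-measurable. Successive conditioning thus gives $\mathbb Ee^{T_k}\le1$, where $T_k$ is the sum of the $D_{\mathbf i}$ over the $k$-th class. By convexity,

$$
\mathbb E\exp\Big(L^{-N}\sum D_{\mathbf i}\Big)\le L^{-N}\sum_{k=1}^{L^N}\mathbb Ee^{T_k}\le1.\tag{10}
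$$

Finally, if $\sum\eta_{\mathbf i}\ge0$, then $\sum D_{\mathbf i}\ge ma/2$ or $\sum\Delta_{\mathbf i}^+\ge ma/2$. Markov's inequality, with (10) for the first event and (9) for the second, gives (8). □

**Proof of Proposition 3.** Fix $\mathbf j\in V$, and let $B$ be the event that $w_{\mathbf j}$ is the only nonzero weight. It has positive probability and is independent of $Y_{\mathbf j}$. On $B$ we have $\widehat t_\alpha(x)=Y_{\mathbf j}+hK_3^{-1}(\alpha)$. Hence

$$
\mathbb E|\widehat t_\alpha(x)-t_\alpha(x)|^r\ge\mathbb P(B)\,\mathbb E\big|Y_{\mathbf j}+hK_3^{-1}(\alpha)-t_\alpha(x)\big|^r=\infty.\qquad\square
$$
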